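# The Computational Cost of Dropout in Anchored Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Saeed, Belyaeva, Wang and Uhler gave a consistent moment estimator for linear Gaussian causal models under dropout, where each variable is independently observed with probability $q$ and otherwise replaced by zero. We ask how far an efficient algorithm can improve on it. We study centered models with $p$ nodes, in-degree at most $d$, condition number at most $\kappa$, a known causal ordering and inverse-polynomial identifiability margins. Without dropout, these models can be learned in polynomial time. With dropout at a fixed rate, $\mathrm{poly}(p)$ samples still suffice for an exhaustive search. The moment estimator is efficient and succeeds with $\kappa^2\,\mathrm{poly}(p)$ samples. We prove that no polynomial-time algorithm lowers the exponent $2$ unless $\mathrm{NP}=\mathrm{RP}$. We also give a convex procedure that uses $q^{-d}\,\mathrm{poly}(p,\log\kappa)$ samples and arithmetic operations. Under the randomized exponential time hypothesis, no polynomial-time algorithm lowers the exponent $d$ to $(1-\delta)d$.

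## 1 Introduction

Causal graphs often have to be estimated from corrupted measurements. In single-cell RNA sequencing, for instance, an expressed gene is frequently recorded as zero. Saeed et al. [1] treat this *dropout* with an anchored causal model, in which every latent Gaussian variable has one noisy observed copy. They estimate the latent covariance matrix from observed moments and pass its partial correlations to a constraint-based algorithm. They prove consistency for a fixed model, and their simulations suggest that collecting more cells is preferable to reducing dropout.

The moment estimate is accurate entry by entry, whereas partial correlations are sensitive to small eigenvalues. Its natural sample bound therefore grows with the square of the condition number $\kappa$, which is large whenever a gene is nearly determined by its regulators. For uncorrupted data there is no such dependence.

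Test-wise deletion [2, 3, 4] avoids $\kappa$ by running each test on the samples that are complete for that test. The standard ways of using it are expensive for other reasons. Conditioning on all preceding variables leaves exponentially few samples, and searching for $d$ parents among $p$ variables takes about $p^d$ tests.

We show that dropout has a computational cost that no algorithm avoids, under standard complexity hypotheses. Structure learning can be hard even without measurement error [5], so we isolate the effect of dropout by giving the learner the causal ordering. Our results are the following.

- We define a class of ordered Gaussian models by margin conditions. It is learnable in polynomial time without dropout, and from polynomially many samples with dropout (Proposition 1).
- On this class, no efficient algorithm improves the moment estimator's factor $\kappa^2$ to $\kappa^{2-\delta}$ unless $\mathrm{NP}=\mathrm{RP}$. This holds even if only $p^{\delta}$ of the $p$ entries of a sample are dropped on average (Theorem 1(a)).
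- For centered Gaussian DAG models of in-degree $d$, we estimate all partial correlations to inverse-polynomial accuracy with $q^{-d-1}\mathrm{poly}(p,\log\kappa)$ samples and operations. This requires neither the ordering nor a search over parent sets (Theorem 2).
- For fixed $q$, the factor $q^{-d}$ cannot be improved to $q^{-(1-\delta)d}$ by an efficient algorithm under the randomized exponential time hypothesis (Theorem 1(b)).

## 2 Preliminaries and Related Work

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[p]$, $p\ge2$, with weighted adjacency matrix $B$. The latent vector satisfies
$$Z=B^TZ+\epsilon,\qquad \epsilon\sim\mathcal N\big(0,\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)\big),\quad \omega_i>0. \tag{1}$$
We write $\Sigma$ for its covariance matrix, $\sigma_i^2=\Sigma_{ii}$, and $\rho_{ij\cdot K}$ for its partial correlations. The *condition number* of the model is that of its correlation matrix.

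As in the dropout example of [1], we observe $X_i=Z_i$ with known probability $q$ and $X_i=0$ otherwise, independently across $i$ and independently of $Z$. The dropped positions are almost surely visible. For centered models, the estimator $\hat\Sigma^{\rm mom}$ of [1] divides the sample mean of $X_iX_j$ by $q^2$ if $i\ne j$ and by $q$ if $i=j$.

Our upper bounds count arithmetic operations, including square roots. Our lower bounds are stated for randomized Turing machines that read the binary expansions of the data. The same reductions apply to real-number algorithms if the complexity hypotheses are read in that model.

The *randomized exponential time hypothesis* (rETH) says that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. Say that an algorithm *solves Unique 3-SAT* if it finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with probability at least $1/2$. We use two known facts.

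**(F1)** If Unique 3-SAT can be solved in polynomial time, then $\mathrm{NP}=\mathrm{RP}$ [6].

**(F2)** Under rETH, there is $c_0>0$ such that Unique 3-SAT with $m$ clauses cannot be solved in time $O(2^{c_0m})$. The version counting variables is proved in [7]. The sparsification lemma [8], which creates no new solutions, converts it to clauses.

Reweighted covariance estimates for missing data are analyzed in [9, 10]. Using them for regression requires an eigenvalue condition. For uncorrupted undirected models, Misra et al. [11] obtain sample bounds free of the condition number by searching over subsets.

Finding sparse solutions of linear systems is NP-hard [12], and this leads to lower bounds for efficient sparse regression with ill-conditioned designs [13]. Our reduction builds on that phenomenon. However, our regressions have full rank and are solved by least squares when nothing is dropped. Hardness of matrix completion [14] concerns adversarially chosen entries. Verchand et al. [15] study computational limits when some data are missing not at random. We know of no earlier computational separation between uncorrupted data and independent dropout for causal discovery.

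Several of our tools are borrowed. The idea that rare examples can reveal a secret which makes learning easy goes back to Decatur et al. [16]. Our gadget adapts the vertex-and-edge selection technique of parameterized complexity [17]. Our algorithm combines recursive preconditioning, as used in private covariance estimation [18], with determinant maximization [19]. The fact that a determinant maximizer dominates its competitors up to a factor of order $p$ is familiar from optimal design [20].

## 3 Lower Bounds for Anchored Causal Inference

We first specify the model class and record what is achievable on it. We then construct the hard models and state the lower bounds.

**Assumptions.** For $0<\lambda\le1$, the class $\mathcal M(p,d,\kappa,\lambda)$ consists of the models (1) with the following properties.

**(A1)** The model is faithful to $\mathcal G$, and $1,\dots,p$ is a topological ordering. In-degrees are at most $d$ and the condition number is at most $\kappa$.

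**(A2)** Every edge $j\to i$ satisfies $|\rho_{ij\cdot[i-1]\setminus\{j\}}|\ge\lambda$ and $|B_{ji}|\sigma_j/\sigma_i\le1/\lambda$.

**(A3)** For every $i$ and every $S\subseteq[i-1]$ with $|S|\le|\mathrm{pa}(i)|$ and $S\ne\mathrm{pa}(i)$,
$$\operatorname{Var}(Z_i\mid Z_S)\ge\omega_i^2+\lambda\sigma_i^2 .$$

Assumption (A2) makes the edges detectable and bounds the standardized weights. Assumption (A3) says that the parents of a node explain noticeably more of its variance than any other set of at most as many predecessors. Restricting the class in this way only strengthens a lower bound.

**Proposition 1.** *On $\mathcal M(p,d,\kappa,\lambda)$, the DAG can be recovered with probability at least $2/3$*

1. *from uncorrupted data, with $(p/\lambda)^{O(1)}$ samples and operations;*
2. *under dropout, with $q^{-2}(p/\lambda)^{O(1)}$ samples, by an exhaustive search;*
3. *under dropout, with $\kappa^2q^{-2}(p/\lambda)^{O(1)}$ samples and operations, by thresholding the partial correlations of $\hat\Sigma^{\rm mom}$.*

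The proof is in Appendix A. The next construction shows that the gap between parts 2 and 3 is computational.

**Example 1 (Hiding a solution in a parent set).** A *labeling problem* consists of:

- a simple graph $H$ on $[r]$ with minimum degree at least 3;
- disjoint sets $V_1,\dots,V_r$ of at most $h$ labels each;
- for each edge $gg'$ of $H$, a set of allowed pairs $uv$ with $u\in V_g$ and $v\in V_{g'}$.

A *solution* picks one label from each $V_g$ so that every edge of $H$ receives an allowed pair. We call labels and allowed pairs *items*, and write $\mathcal I$ for the set of items. With $k=r+|E(H)|\ge10$, we have $|\mathcal I|\le kh^2$. A solution is identified with the set $\mathcal I^*$ of its $k$ items.

Choose integers $D_0\ge1$, $D_1\ge0$ and $p$, and a real $t$, such that
$$p\ge6kh^2+2kh^2D_1+D_0,\qquad 0<t\le1/p. \tag{2}$$
The DAG has one node $Z_\alpha$ for each item and a final node $Y$. All other nodes are sources and carry a standard Gaussian vector $F$. The sources are:

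- a block $J_g$ of $\deg_H(g)$ *selectors* for each $g\in[r]$;
- a *port* $(u,g')$ for each $u\in V_g$ and each neighbor $g'$ of $g$;
- two *pads* $P^0_\alpha,P^1_\alpha$ of $D_1$ sources each, for every item $\alpha$;
- a block $R$ of $D_0$ sources;
- isolated nodes that bring the total to $p$.

The ordering lists sources, then labels, then pairs, and finally $Y$. For $u\in V_g$ and an allowed pair $uv$ with $v\in V_{g'}$, define vectors indexed by the sources:
$$
\begin{aligned}
a_u&=\mathbf 1_{J_g}+\sum_{g''\sim g}e_{(u,g'')}+\mathbf 1_{P_u^0}+\mathbf 1_{P_u^1},\\
a_{uv}&=-e_{(u,g')}-e_{(v,g)}+\mathbf 1_{P_{uv}^0}+\mathbf 1_{P_{uv}^1},\\
a_Y&=\sum_g\mathbf 1_{J_g}+\sum_{\alpha\in\mathcal I}\mathbf 1_{P^1_\alpha}+\mathbf 1_R .
\end{aligned}
$$
Set $Z_\alpha=a_\alpha^TF+t\xi_\alpha$. Here the $\xi_\alpha$, and $\xi_Y$ below, are further independent standard Gaussians.

In the *reference model*, $Y=a_Y^TF+t\xi_Y$. It can be sampled without knowing a solution. In the *planted model* for a solution $\mathcal I^*$,
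$$Y=\sum_{\alpha\in\mathcal I^*}\big(Z_\alpha-\mathbf 1_{P^0_\alpha}^TF\big)+\sum_{\alpha\notin\mathcal I^*}\mathbf 1_{P^1_\alpha}^TF+\mathbf 1_R^TF+t\xi_Y, \tag{3}$$
so the parents of $Y$ display the solution. The ports cancel in (3), which gives
$$Y=a_Y^TF+t\xi_Y+t\sum_{\alpha\in\mathcal I^*}\xi_\alpha . \tag{4}$$

**Lemma 1.** *If the solution is unique, the planted model has in-degree at most $k+|\mathcal I|D_1+D_0$ and condition number less than $p^4/t^2$. It satisfies (A2) and (A3) with $\lambda=p^{-2}$, with all inequalities strict.*

The proof is in Appendix B. In uncorrupted data, the last term of (4) is as large as the noise in $Y$, and regression finds it. Dropping a single source in $R$ adds noise of variance one and hides that term. Dropping a source from every pad $P_\alpha^0$ also hides the variables $\xi_\alpha$, which squares the effect. The next lemma, proved in Appendix C, quantifies both statements.

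**Lemma 2.** *For $n$ samples under dropout, the total variation distance between the planted and reference models is at most*
$$nq^{D_0}+pt\sqrt n .$$
*If $D_1=D_0$, it is also at most $npq^{D_0}+pt^2\sqrt n$.*

Call a sample bound $N(p,d,\kappa)$ *efficiently achievable* if some randomized algorithm does the following. Given integers $p,d,\kappa$ and any $n\ge N(p,d,\kappa)$ samples under dropout, it runs in time polynomial in $n$, $p$ and $\log\kappa$. For every model in $\mathcal M(p,d,\kappa,p^{-2})$, it returns $\mathcal G$ with probability at least $2/3$. We can now state the main result.

**Theorem 1.** *Fix $C\ge1$, $\delta\in(0,1)$ and a rational $q\in(0,1)$.*

*(a) If $p^C\kappa^{2-\delta}$ is efficiently achievable, then $\mathrm{NP}=\mathrm{RP}$. The same holds for any rational retention probability $0<q(p)\le1-p^{\delta-1}$ computable in time $p^{O(1)}$.*

*(b) If $p^C\max\{\kappa,q^{-d}\}^{1-\delta}$ is efficiently achievable, then rETH is false. In particular, under rETH the bound $(p\log 2\kappa)^Cq^{-(1-\delta)d}$ is not efficiently achievable.*

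The proof, in Appendix D, feeds the learner samples from the reference model. The learner cannot distinguish them from planted samples, so it must output the solution. This agrees with part 2 of Proposition 1: the data determine the labeling problem, and hence its solution, but give no help in computing it.

The theorem also covers algorithms that return only the Markov equivalence class, as in [1], because the skeleton and the ordering determine $\mathcal G$.

## 4 A Matching Algorithm

Part (a) of Theorem 1 is matched by the moment estimator. We now match part (b). Each node is observed together with its parents in an expected fraction at least $q^{d+1}$ of the samples. The difficulty is to use these samples without knowing which they are.

Algorithm 1 maintains an upper bound $\Gamma\succeq\Sigma$ and performs least squares in the geometry defined by $\Gamma$. This controls the estimate along all the structural equations at once. A log-determinant term ensures that a multiple of the estimate is again an upper bound.

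> **Algorithm 1 (Preconditioned moment estimation).**
>
> **Input:** $d$, $\kappa$, $q$ and an accuracy $\eta\in(0,1)$. Put
> $$T=1+\lceil\log_2\kappa\rceil,\quad \beta=\frac{\eta^2}{12},\quad \theta=\frac{\beta}{22p^2},\quad w=\frac{\beta}{20p^2T},\quad b=\Big\lceil\frac{6p\log(2/\theta)}{w\theta^2q^{d+1}}\Big\rceil .$$
>
> 1. From $b$ samples, set $\Gamma=2p\operatorname{diag}(\hat\Sigma^{\rm mom})$.
> 2. Repeat steps 3–5 a total of $T$ times, each time with $b$ new samples.
> 3. Factor $\Gamma=LL^T$. For sample $\ell$ with observed set $S$, let $L_S$ consist of the rows of $L$ in $S$. Put $\Pi_\ell=L_S^T\Gamma_{SS}^{-1}L_S$ and $y_\ell=L_S^T\Gamma_{SS}^{-1}X^{(\ell)}_S$. Both are zero if $S=\emptyset$.
> 4. Find $\tilde M$ that minimizes, to within $\beta$ over $0\preceq M\preceq I$, the convex function
> $$f(M)=w\sum_{\ell}\|\Pi_\ell M\Pi_\ell-y_\ell y_\ell^T\|_F^2-\log\det(M+\theta I).$$
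> 5. Set $\hat\Sigma=L(\tilde M+\theta I)L^T$ and $\Gamma=4p\hat\Sigma$.
>
> **Output:** the last $\hat\Sigma$.

**Theorem 2.** *Consider any model (1) with in-degree at most $d$ and condition number at most $\kappa$. Algorithm 1 uses*
$$n=O\big(q^{-d-1}p^7\eta^{-6}\log(p/\eta)\log^2(2\kappa)\big)$$
*samples and $np^{O(1)}$ operations. With probability at least $4/5$,*
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le\eta,$$
*and every partial correlation of $\hat\Sigma$ is within $2\eta$ of the true one.*

The proof is in Appendix E. It uses neither the ordering, nor faithfulness, nor the margins. Algorithm 1 can therefore supply the partial correlations to any constraint-based method. On $\mathcal M(p,d,\kappa,\lambda)$, taking $\eta=\lambda/5$ and thresholding at $\lambda/2$ recovers $\mathcal G$.

### 4.1 Application: When Dropout Is Tractable

Combining the algorithms with Example 1 determines the running time up to a polynomial, along parameter sequences that grow regularly.

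**Corollary 1.** *Let integers $d(p)\le p$ and $\kappa(p)$, and rationals $q(p)\in[q_0,1)$, be computable in time $p^{O(1)}$, where $q_0>0$ is fixed. Put $\Lambda(p)=\min\{\kappa,q^{-d}\}$.*

1. *The class $\mathcal M(p,d,\kappa,p^{-2})$ can be learned under dropout, with probability at least $2/3$, using $\Lambda^2p^{O(1)}$ samples and operations.*
2. *Assume rETH, $\Lambda(p)=p^{\omega(1)}$ and $\log\Lambda(p+1)=O(\log\Lambda(p))$. Then, for some $c>0$, it cannot be so learned in time $O(\Lambda^c)$, however many samples are available.*

The proof is in Appendix F. For example, fix $q$ and let $\kappa=2^p$. Learning takes polynomially many operations when $d=O(\log p)$. Under rETH it takes superpolynomial time when $d=\lceil\log p\,\log\log p\rceil$, and exponential time when $d=p$.

## 5 Discussion

Under standard complexity hypotheses, efficient algorithms cannot improve the exponent in the moment estimator's $\kappa^2$ sample bound. They can replace this factor by $q^{-d}$, and that exponent is optimal too. This qualifies the advice to trade measurement quality for sample size. On our class, an exhaustive search compensates for dropout with a factor $q^{-2}$, up to polynomial factors. An efficient method that is insensitive to conditioning needs essentially $q^{-d}$.

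The lower bounds are worst-case statements and rely on nearly deterministic equations. The polynomial factors in Theorem 2 are not optimized, and we make no claim about practical performance. When $\kappa$ and $q^{-d}$ are polynomially related, our bounds leave a gap between $\min\{\kappa,q^{-d}\}$ and $\min\{\kappa^2,q^{-d}\}$. We also do not treat dropout that depends on the latent value.

## Appendix A: Proof of Proposition 1

**Lemma 3.** *If $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $\eta<1$, then $|\hat\rho_{ij\cdot K}-\rho_{ij\cdot K}|\le2\eta$ for all $i,j,K$.*

*Proof.* The inequalities pass to principal submatrices and Schur complements. They therefore hold for the $2\times2$ conditional covariance matrices $\hat A$ and $A$ of $(i,j)$ given $K$. Rescale so that $A$ has unit diagonal. Testing against $e_1$, $e_2$ and $e_1\pm e_2$ shows that every entry of $\hat A-A$ is at most $\eta$ in absolute value. Also $\hat A_{12}=\hat\rho\,(\hat A_{11}\hat A_{22})^{1/2}$ with $|\hat\rho|\le1$, so $|\hat\rho-\hat A_{12}|\le\eta$. ∎

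For $j<i$, the partial correlation $\rho_{ij\cdot[i-1]\setminus\{j\}}$ vanishes unless $j\to i$. By (A2) and Lemma 3, thresholding these at $\lambda/2$ recovers $\mathcal G$ whenever the relative error $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$ is at most $\lambda/5$. All three procedures are scale invariant, so assume $\sigma_i=1$.

*Part 1.* The uncorrupted sample covariance has expected squared relative error $p(p+1)/n$. Apply Markov's inequality.

*Part 3.* The entries of $\hat\Sigma^{\rm mom}$ are unbiased and have variance at most $3/(nq^2)$. Hence
$$\mathbb E\|\hat\Sigma^{\rm mom}-\Sigma\|_F^2\le3p^2/(nq^2). \tag{5}$$
Since $\|\Sigma^{-1}\|\le\kappa$, the expected squared relative error is at most $3p^2\kappa^2/(nq^2)$. Apply Markov's inequality again.

*Part 2.* Let $\zeta=\lambda^3/(20p^2)$ and $n\ge9p^2/(q\zeta)^2$. By (5), with probability at least $2/3$ all entries of $\hat\Sigma^{\rm mom}$ have error at most $\zeta$. Its rescaling $\hat C$ to unit diagonal then has entrywise error at most $4\zeta$. Define
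$$\hat\ell_i(S)=\min\big\{(e_i-x)^T\hat C(e_i-x):\ \operatorname{supp}x\subseteq S,\ \|x\|_\infty\le1/\lambda\big\},$$
and define $\ell_i(S)$ in the same way from $\Sigma$. Since $\|e_i-x\|_1\le p/\lambda$, we have $|\hat\ell_i(S)-\ell_i(S)|\le\lambda/5$ for $S\subseteq[i-1]$.

Output a smallest $S\subseteq[i-1]$ with $\hat\ell_i(S)\le\hat\ell_i([i-1])+\lambda/2$. By (A2), $\ell_i(\mathrm{pa}(i))=\ell_i([i-1])=\omega_i^2$, so the parent set qualifies. By (A3) and $\ell_i(S)\ge\operatorname{Var}(Z_i\mid Z_S)$, no other set of at most that size does. ∎

## Appendix B: Proof of Lemma 1

The node $Y$ has $k+|\mathcal I|D_1+D_0$ parents. A label in $V_g$ has $2\deg_H(g)+2D_1$ parents and a pair has $2+2D_1$. Both numbers are smaller, because $2\deg_H(g)\le k$.

All edge weights are $\pm1$ and all variances lie in $[1,p]$. The standardized weights are therefore at most $\sqrt p$.

Every error variance is at least $t^2$. Thus, for each $i$, the precision matrix $\Theta$ of the first $i$ nodes has diagonal entries at most $p/t^2$. If $j\to i$, then $\Theta_{ii}=|\Theta_{ij}|=t^{-2}$, so $|\rho_{ij\cdot[i-1]\setminus\{j\}}|\ge p^{-1/2}$. This proves (A2).

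The inverse correlation matrix has trace at most $p^3/t^2$, and the correlation matrix has norm less than $p$. This gives the bound on the condition number.

It remains to prove (A3), which is vacuous for sources. Put $\tau=1/(4h)$. By (2),
$$t^2+p^{-2}\sigma_i^2\le2/p<\tau^2 .$$
So fix a non-source $i$ and a set $S$ of predecessors with $|S|\le|\mathrm{pa}(i)|$ and $\operatorname{Var}(Z_i\mid Z_S)<\tau^2$. It suffices to show that $S=\mathrm{pa}(i)$.

Let $x_\alpha$ be the coefficient of item $\alpha$ in the regression of $Z_i$ on $Z_S$, with $x_\alpha=0$ for $\alpha\notin S$. Put $\Delta=a_i-\sum_\alpha x_\alpha a_\alpha$. A source $j\notin S$ has coefficient $\Delta_j$ when the regression residual is expanded in $F$ and $\xi$. Therefore
$$|\Delta_j|<\tau\quad\text{for every source }j\notin S. \tag{6}$$
We will use the following consequence of (6) twice. If $a_i=1$ on $J_g$ and $J_g\not\subseteq S$, then $\sum_{u\in V_g}x_u>1-\tau$. Hence
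$$\text{some }u\in V_g\cap S\text{ has }x_u\ge\tau. \tag{7}$$

*Case 1: $i$ is a label in $V_g$.* No earlier item involves the pads or ports of $i$, so they lie in $S$ by (6). This leaves room for at most $\deg_H(g)$ further nodes.

If $J_g\not\subseteq S$, take $u$ from (7). No other item up to $i$ involves the ports of $u$, so they also lie in $S$. Together with $u$, this gives $\deg_H(g)+1$ further nodes, which is too many. Hence $J_g\subseteq S$ and $S=\mathrm{pa}(i)$.

*Case 2: $i=uv$ is a pair, with $u\in V_g$ and $v\in V_{g'}$.* The pads of $i$ lie in $S$, which leaves room for two further nodes. Say that an item $\alpha$ *touches* the sources in the support of $a_\alpha$, and that a source touches itself.

By (6), each of the ports $(u,g')$ and $(v,g)$ is touched by a node of $S$. No predecessor touches both. So the two further nodes are a node $A$ touching $(u,g')$ and a node $A'$ touching $(v,g)$. The node $A'$ is the port $(v,g)$, the label $v$, or a pair $u'v$ with $u'\in V_g$.

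Suppose that $A$ is an item. Then (6) at $(u,g')$ gives $|x_A|>1-\tau$. If $A=u$, it touches a selector in $J_g$. If $A=uv'$, it touches the port $(v',g)$, where $v'\ne v$. In either case this source is touched by neither $A'$ nor $i$, and it is not in $S$. That contradicts (6). Thus $A$ is the port $(u,g')$. By symmetry $A'$ is the port $(v,g)$, and $S=\mathrm{pa}(i)$.

*Case 3: $i=Y$.* By (6), $R\subseteq S$. The vector $\Delta$ equals $-x_\alpha$ on $P_\alpha^0$ and $1-x_\alpha$ on $P^1_\alpha$, so $S$ contains a whole pad of every item. Consequently the set $S'$ of selectors, ports and items in $S$ has at most $k$ elements.

Let $U=\{g:J_g\not\subseteq S\}$, and for $g\in U$ choose a label $u_g$ by (7). By (6), each port of a chosen label is in $S$ or is touched by a pair in $S$. A pair touches two such ports only if it joins two chosen labels. Let $e$ be the number of pairs in $S$ that do so. Then $e\le\frac12\sum_{g\in U}\deg_H(g)$, and
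$$
\begin{aligned}
|S'|&\ge\sum_{g\notin U}\deg_H(g)+|U|+\sum_{g\in U}\deg_H(g)-e\\
&\ge2|E(H)|-\sum_{g\in U}\Big(\frac{\deg_H(g)}2-1\Big)\ \ge\ k .
\end{aligned}
$$
Equality must hold throughout. Since all degrees are at least 3, this forces $U=[r]$ and $e=|E(H)|$. The chosen labels therefore form a solution whose items all lie in $S'$. By uniqueness, $S'=\mathcal I^*$.

For $\alpha\notin\mathcal I^*$ we now have $x_\alpha=0$, so $P^1_\alpha\subseteq S$. For $\alpha\in\mathcal I^*$, applying (6) first to the selectors and then to the ports gives $x_\alpha>1-2\tau>\tau$, so $P_\alpha^0\subseteq S$. Thus $S\supseteq\mathrm{pa}(Y)$, and the two sets are equal. ∎

## Appendix C: Proof of Lemma 2

The dropout patterns have the same law in both models and are independent of the latent variables. We condition on them. Revealing additional coordinates can only increase the total variation distance.

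*First bound.* Except with probability at most $nq^{D_0}$, every sample misses a source in $R$. In each sample, reveal everything except one such source. The revealed variables other than $Y$ have the same law in both models, and they determine all the $\xi_\alpha$.

Given these variables, $Y$ is Gaussian with variance $1+t^2$ in both models. By (4), the two conditional means differ by $t\sum_{\alpha\in\mathcal I^*}\xi_\alpha$. The Kullback–Leibler divergence per sample is therefore at most $kt^2/2$. Pinsker's inequality bounds the conditional distance by $t\sqrt{nk}/2\le pt\sqrt n$.

*Second bound.* Except with probability at most $npq^{D_0}$, every sample misses a source in $R$ and a source in every $P_\alpha^0$. In each sample, select one missing source from each of these blocks, and call their values $F_Y$ and $F_\alpha$. Reveal everything else, and subtract the contributions of the revealed sources from the items and from $Y$.

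Since $a_Y$ vanishes on every $P^0_\alpha$, what remains in the reference model is
$$(F_\alpha+t\xi_\alpha)_{\alpha\in\mathcal I},\qquad F_Y+t\xi_Y .$$
In the planted model, the last coordinate has the additional term $t\sum_{\alpha\in\mathcal I^*}\xi_\alpha$. In both models this vector is independent of the revealed sources. The two covariance matrices are $(1+t^2)I$ and $(1+t^2)I+E$, where
$$\|E\|_F^2=(k^2+2k)t^4\le2k^2t^4\le1/4 .$$
Since $z-\log(1+z)\le z^2$ for $|z|\le1/2$, the divergence per sample is at most $k^2t^4$. Pinsker's inequality bounds the conditional distance by $pt^2\sqrt n$. ∎

## Appendix D: Proof of Theorem 1

**From formulas to labeling problems.** Take a uniquely satisfiable 3-CNF formula with $m$ clauses, where $m$ is large. For $5\le r\le m$, split the clauses into $r$ nonempty groups of at most $\lceil m/r\rceil$ clauses. The labels of a group are the assignments to its variables that satisfy its clauses.

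To form $H$, join the groups containing any given variable along a path. Then add the edges $\{g,g+1\}$ and $\{g,g+2\}$ modulo $r$, so that all degrees are at least 4. A pair is allowed if its two assignments agree on their common variables. Solutions correspond bijectively to satisfying assignments, and we may take
$$h=8^{\lceil m/r\rceil},\qquad k\le\min\{r^2,6m\}.$$

**The reduction.** Suppose that the parameters satisfy (2), that
$$k+|\mathcal I|D_1+D_0\le d,\qquad p^4/t^2\le\kappa, \tag{8}$$
and that one of the bounds in Lemma 2 is $o(1)$ as $m\to\infty$. Consider an algorithm that learns $\mathcal M(p,d,\kappa,p^{-2})$ from $n$ samples.

The unfaithful parameters of a linear Gaussian DAG model form a Lebesgue null set [21]. The margin and condition number inequalities in Lemma 1 are strict. Hence the planted model is a limit of members of the class with the same DAG. Their $n$-sample laws converge in total variation, so the algorithm succeeds on the planted model with probability at least $2/3$.

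Run the algorithm on simulated dropout samples from the reference model. Each retained entry is a known linear combination of independent Gaussians and has variance at least 1. The bits that the algorithm can read can therefore be simulated with polynomial overhead and total variation error $o(1)$. By Lemma 2, the output is the planted DAG with probability at least $2/3-o(1)>1/2$. The parents of $Y$ then give the satisfying assignment.

It remains to choose the parameters. We may decrease $\delta$ so that it is rational. Fix an integer $L$ with $2\delta L\ge C+12$. In both parts, put
$$t=p^{-L},\qquad \kappa=p^{2L+4}.$$

**Part (a).** A fixed $q<1$ satisfies $q\le1-p^{\delta-1}$ for large $p$, so we treat both statements together. Take
$$r=m,\quad p=m^{\lceil4/\delta\rceil},\quad d=p,\quad D_0=D_1=\lceil p^{1-\delta/2}\rceil,\quad n=p^{4L-4}.$$
Since $kh^2=O(m)=O(p^{\delta/4})$, conditions (2) and (8) hold for large $m$. The sample size is sufficient, because
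$$p^C\kappa^{2-\delta}\le p^{C+8+4L-2\delta L}\le n .$$
The second bound in Lemma 2 is at most $np\exp(-p^{\delta/2})+1/p=o(1)$. The reduction runs in time polynomial in $m$, so (F1) gives $\mathrm{NP}=\mathrm{RP}$.

**Part (b).** Let $r$ be a constant, so that $k\le r^2$ is bounded. Take $p=7kh^2$, let $d$ be the largest integer with $q^{-d}\le\kappa$, and put
$$D_0=d-k,\qquad D_1=0,\qquad n=p^{2L-4}.$$
Since $d=\Theta(\log p)$, conditions (2) and (8) hold for large $m$. The sample size is sufficient, because
$$p^C\max\{\kappa,q^{-d}\}^{1-\delta}\le p^{C+4+2L-2\delta L}\le n .$$
We have $q^{D_0}\le q^{-k-1}/\kappa$. The first bound in Lemma 2 is thus at most $q^{-k-1}p^{-8}+1/p=o(1)$.

The reduction runs in time $O_r(p^c)=O_r(2^{6cm/r})$, where $c$ does not depend on $r$. Choosing $r>6c/c_0$ contradicts (F2).

The last assertion follows because, for a suitable constant $C'$,
$$(p\log2\kappa)^Cq^{-(1-\delta)d}\le p^{C'}\max\{\kappa,q^{-d}\}^{1-\delta/2}.\qquad∎$$

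## Appendix E: Proof of Theorem 2

Let $v_i=(e_i-Be_i)/\omega_i$. This vector is supported on $\{i\}\cup\mathrm{pa}(i)$, and
$$v_i^T\Sigma v_i=1,\qquad \Sigma^{-1}=\sum_iv_iv_i^T .$$
We measure progress by $\varphi(\Gamma)=\operatorname{tr}(\Sigma^{-1}\Gamma)=\sum_iv_i^T\Gamma v_i$.

**Lemma 4.** *Suppose that a round starts with $\Gamma\succeq\Sigma$. Conditionally on the earlier samples, with probability at least $1-\frac1{10T}-\frac{4p}{bq^{d+1}}$ its estimate satisfies*
$$\Sigma\preceq4p\hat\Sigma,\qquad \log\det(\Sigma^{-1}\hat\Sigma)\ge-2\beta,\qquad \varphi(\hat\Sigma)\le p+2\theta\varphi(\Gamma).$$

*Proof.* The vectors $W_\ell=L^{-1}Z^{(\ell)}$ have covariance $M^*=L^{-1}\Sigma L^{-T}\preceq I$. The matrix $\Pi_\ell$ is the orthogonal projection onto the row space of $L_S$, and $y_\ell=\Pi_\ell W_\ell$.

Condition on the dropout patterns and define $\mathcal A(M)=(\Pi_\ell M\Pi_\ell)_{\ell\le b}$ for symmetric $M$. Write $(y_\ell y_\ell^T)_\ell=\mathcal A(M^*)+\Xi$. The blocks of $\Xi$ are independent and centered. For symmetric $A$,
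$$\operatorname{Var}(W_\ell^TAW_\ell)=2\|M^{*1/2}AM^{*1/2}\|_F^2\le2\|A\|_F^2 .$$
So the covariance operator of $\Xi$ has norm at most 2. Let $\bar\Xi$ be the orthogonal projection of $\Xi$ onto the range of $\mathcal A$. That range has dimension at most $p^2$, so $\mathbb E\|\bar\Xi\|^2\le2p^2$. Up to an additive constant,
$$f(M)=wQ(M)-\log\det(M+\theta I),\qquad Q(M)=\|\mathcal A(M-M^*)-\bar\Xi\|^2 .$$

By Markov's and Chebyshev's inequalities, the following two events hold together with the stated probability:

- $wQ(M^*)=w\|\bar\Xi\|^2\le\beta$;
- each set $\{i\}\cup\mathrm{pa}(i)$ is fully observed in at least $bq^{d+1}/2$ samples.

We work on these events.

*The first two assertions.* For $s\in[0,1]$, put $M_s=(1-s)\tilde M+sM^*$. Convexity and nonnegativity of $Q$ give $wQ(M_s)\le wQ(\tilde M)+\beta$. Since $f(\tilde M)\le f(M_s)+\beta$,
$$\log\det(M_s+\theta I)-\log\det(\tilde M+\theta I)\le2\beta. \tag{9}$$
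Taking $s=1$ and using $\det M^*\le\det(M^*+\theta I)$ proves the second assertion.

Let $\mu$ be the largest eigenvalue of $(\tilde M+\theta I)^{-1}(M^*+\theta I)$. All eigenvalues of this matrix are positive, so (9) with $s=1/p$ gives
$$(1-1/p)^{p-1}\mu/p\le e^{2\beta}.$$
Thus $\mu\le e^{1+2\beta}p\le4p$, which proves the first assertion.

*The third assertion.* Comparing $f(\tilde M)$ with $f(M^*)$ gives $wQ(\tilde M)\le2\beta+p\log(2/\theta)$. Therefore
$$\|\mathcal A(\tilde M-M^*)\|^2\le2Q(\tilde M)+2Q(M^*)\le\frac{3p\log(2/\theta)}w\le\frac{\theta^2bq^{d+1}}2. \tag{10}$$
Fix $i$ and put $u=L^Tv_i$. Whenever sample $\ell$ contains $\{i\}\cup\mathrm{pa}(i)$, we have $\Pi_\ell u=u$, and so
$$|u^T(\tilde M-M^*)u|\le\|u\|^2\,\|\Pi_\ell(\tilde M-M^*)\Pi_\ell\|_F .$$
Square this inequality and sum over those samples. With (10), this gives $|u^T(\tilde M-M^*)u|\le\theta\|u\|^2$. Since $u^TM^*u=1$ and $\|u\|^2=v_i^T\Gamma v_i$,
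$$v_i^T\hat\Sigma v_i=u^T(\tilde M+\theta I)u\le1+2\theta\,v_i^T\Gamma v_i .$$
Summing over $i$ completes the proof. ∎

*Proof of Theorem 2.* By Chebyshev's inequality, all initial variance estimates lie in $[\sigma_i^2/2,\,3\sigma_i^2/2]$, except with probability at most $12p/(bq)$. The initial matrix then satisfies
$$\Gamma\succeq p\operatorname{diag}(\Sigma)\succeq\Sigma,\qquad \varphi(\Gamma)\le3p^2\kappa .$$
By the choice of $b$, the initialization and all $T$ applications of Lemma 4 succeed with probability at least $4/5$.

On this event, each round preserves $\Gamma\succeq\Sigma$ and replaces $\varphi(\Gamma)$ by at most
$$4p^2+8p\theta\varphi(\Gamma)\le4p^2+\varphi(\Gamma)/2 .$$
The last round therefore starts with $\varphi(\Gamma)\le11p^2$. The eigenvalues $\nu_j$ of $\Sigma^{-1}\hat\Sigma$ at the end of that round satisfy
$$\sum_j(\nu_j-1-\log\nu_j)\le22\theta p^2+2\beta=\eta^2/4 .$$
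Since $\nu-1-\log\nu\ge\frac14\min\{(\nu-1)^2,1\}$ and $\eta<1$, we obtain $\sum_j(\nu_j-1)^2\le\eta^2$. Lemma 3 gives the claim about partial correlations.

Computing the coefficients of the quadratic part of $f$ takes $bp^{O(1)}$ operations. The feasible set contains a Frobenius ball of radius $1/2$ and lies in one of radius $\sqrt p$. On the events above, the oscillation of $f$ on this set is polynomial in $b$ and $p$. The ellipsoid method [22] therefore finds a $\beta$-approximate minimizer in a number of operations polynomial in $p$ and $\log b$, and we stop it after that many. The total is $np^{O(1)}$. ∎

## Appendix F: Proof of Corollary 1

Computability of $\kappa$ implies $\log\kappa=p^{O(1)}$. For part 1, use part 3 of Proposition 1 if $\kappa\le q^{-d}$, and Theorem 2 otherwise.

For part 2, suppose that an algorithm runs in time $O(\Lambda^c)$ with $c<1/4$. It reads at most $n=O(\Lambda^c)$ samples. Given a formula with $m$ clauses, apply the reduction of Appendix D with $r=m$, so that $kh^2\le384m$.

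Let $p$ be the least integer with $\log\Lambda(p)\ge Am$, where $A$ is a large constant depending on $q_0$. The growth assumptions give $\Lambda=2^{O(m)}$ and $p=\Lambda^{o(1)}$. Also $p\ge d\ge Am/\log(1/q_0)$, so we can choose $A$ to ensure $6kh^2\le d/2$.

Take $D_0=\lfloor d/2\rfloor$ and $D_1=0$. Let $t$ be a power of two within a factor of two of $\Lambda^{-1/4}$. Conditions (2) and (8) hold for large $m$, and the first bound in Lemma 2 is
$$O\big(\Lambda^{c-1/2}+p\Lambda^{c/2-1/4}\big)=o(1).$$
The reduction thus solves Unique 3-SAT in time $2^{O(cm)+o(m)}$, where the constant in $O(cm)$ does not depend on $c$. For small enough $c$, this contradicts (F2). ∎
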